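\documentclass[twoside,twocolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsfonts,amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newenvironment{pf}{\par\smallskip\noindent{\it Proof. }}
                   {\hfill$\Box$\par\medskip}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Sol}{\mathcal{S}}
\newcommand{\Dom}{\mathcal{D}^{\tau}}
\newcommand{\Ord}{\mathcal{O}}
\newcommand{\Oh}{\widehat{\mathcal{O}}}
\newcommand{\fl}[1]{\lfloor #1\rfloor}
\newcommand{\ce}[1]{\lceil #1\rceil}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\ib}{{\bar\imath}}
\newcommand{\jb}{{\bar\jmath}}

\begin{document}

\title{A Faster Normal Form for Mixed-Integer Octagons}
\author{Claude}
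\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The strong closure of Min\'e's octagon domain finds, in cubic time, the
tightest constraints $(\pm x\pm y\leq c)$ implied by a system on $N$ real
variables. We compute this normal form when each variable is real, rational,
or confined to an arithmetic progression, provided that the strides are
totally ordered by divisibility. This covers every mixture of real and
integer variables. If all data are $B$-bit multiples of a common unit and
the largest stride is $\Delta$ units, our deterministic algorithm takes time
$$\big(N^{2.993}+N^2\min(\Delta,N)\big)\,N^{o(1)}B^{\Ord(1)}.$$
For $B=N^{o(1)}$, this is truly subcubic whenever
$\Delta\leq N^{1-\Omega(1)}$.

We also give a reduction from Orthogonal Vectors. If the moderate-dimension
Orthogonal Vectors conjecture holds, then our exponent is optimal for
$\Delta\geq N^{0.993}$, and general mixed octagons, unlike purely real or
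purely integer ones, cannot be normalized in truly subcubic time.
\end{abstract}

\section{Introduction}

An {\em octagon} is the solution set of a system of constraints
$(\pm x\pm y\leq c)$. Min\'e \cite{mine} made octagons into an abstract
domain for static analysis, and his construction rests on one theorem. Over
the reals or the rationals, a {\em strong closure} algorithm lowers every
bound to its tightest valid value in $\Ord(N^3)$ operations, where $N$ is
the number of variables. The result is a normal form, from which one reads
off inclusion, equality, variable ranges and the best approximation of a
union.

This article extends the theorem to systems in which continuous and discrete
variables occur together. We bring the cost below cubic when the constants
are short and not too finely spaced, and we give evidence that the condition
on the spacing is necessary.

{\bf Example.}
A task runs from date $x$ to date $y$, both real. Meanwhile it sees a tick of
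a clock that fires at integer dates, and a tick of a second clock that is
half a period out of phase. Thus, for some integers $a$ and $b$,
$$x\leq a\leq y,\qquad x\leq b-\tfrac12\leq y .$$
The tightest consequence for the duration is $y-x\geq\frac12$. The strong
closure only finds $y-x\geq0$. Rounding the constraints on integer variables
does not help, as none of $\pm a$, $\pm b$, $\pm a\pm b$ is bounded. With
many clocks, the answer depends on the widest gap between their phases on a
circle, and every pair of real variables has its own set of phases. Handling
these $N^2$ circles together is the main problem we solve.

\section{Previous Work}

\subsection{Normal Forms for Octagons.}
Min\'e's article \cite{mine} treats $\Q$ and $\R$, and leaves open whether
cubic time suffices over $\Z$. Bagnara, Hill, Mazzi, and Zaffanella's SAS'05
article \cite{bhmz} reduces the strong closure to one all-pairs shortest
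paths (APSP) computation and a quadratic pass. Bagnara, Hill, and
Zaffanella's VMCAI'08 article \cite{bhz} does the same over $\Z$, building on
Lahiri and Musuvathi's decision procedure \cite{lm}. In all these works the
variables share one type. Jourdan \cite{jourdan} points out that integer
tightening does not handle environments with both integer and real variables.

\subsection{Strided Variables.}
Combining octagons with congruences is proposed as future work in
\cite{bhz}. Pitchanathan, Cohen, Zinenko, and Grosser's CAV'24 article
\cite{sdbm} studies difference constraints on variables that range over
arithmetic progressions. Satisfiability is NP-hard for arbitrary strides.
When the strides form a divisibility chain, they decide it in $\Ord(N^4)$
time. They then tighten each of the up to $N^2$ inequalities by a separate
binary search, with one satisfiability test per step. They also normalize
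the congruences, whereas we regard the types of the variables as fixed.

\subsection{Subcubic Algorithms.}
Alman and Vassilevska Williams \cite{avw} recently showed that APSP with
polynomially bounded integer weights is {\em truly subcubic}, that is,
solvable in time $\Ord(N^{3-\varepsilon})$ for some $\varepsilon>0$. By
\cite{bhmz,bhz}, so is the normal form of purely real and of purely integer
octagons with such constants. Bringmann and Gorbachev \cite{bg} then gave
algorithms for triangle listing and for a three-dimensional matrix product
whose cost is almost linear in the size of a large output. We use both as
black boxes.

\subsection{Our Contribution.}
We allow real, rational and strided variables in one octagon, with strides
that form a divisibility chain. Let the data be $B$-bit multiples of a common
unit, and let the {\em resolution} $\Delta$ be the largest stride in this
unit. For real and integer variables, $\Delta$ is just a common denominator
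of the constants. Up to factors $N^{o(1)}B^{\Ord(1)}$, we prove the
following.
\begin{itemize}
\item The exact normal form costs $N^{2.993}+N^2\min(\Delta,N)$
(Theorem~\ref{main}).
\item For real and integer variables and any $\Delta$, it can be approximated
from above within $2/K$, for $K\leq N$, at cost $N^{2.993}+N^2K$
(Theorem~\ref{approx}).
\item Under the moderate-dimension Orthogonal Vectors conjecture, resolution
$N^\beta$ with $0<\beta\leq1$ requires cost $N^{2+\beta}$, even for testing
the equality of two octagons (Theorem~\ref{lower}).
\end{itemize}

Fast APSP does not give the first item directly. It can be applied once per
residue modulo the largest stride (Remark~\ref{naive}), but the factor
$\Delta$ cancels the gain unless $\Delta$ is a small power of $N$. Our cost
is additive in $\Delta$. The core of the proof is an algorithm that computes
$N^2$ unions of $N$ circular arcs each without listing the arcs
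(Theorem~\ref{arcs}).

Section III recalls Difference-Bound Matrices and Section IV adds types to
them. Section V reduces the normal form to unions of arcs, which Section VI
computes. Section VII derives the usual operators. Section VIII contains the
approximation algorithm and the lower bound.

\section{Difference-Bound Matrices}

We keep the encoding of \cite{mine}. The variables are $v_0,\ldots,v_{N-1}$,
and $n=2N$. Index $2k$ stands for $+v_k$, index $2k+1$ stands for $-v_k$, and
$\ib$ is the other index of the same variable as $i$. A {\em valuation} of a
set of variables is a vector $s$ on their indices with $s_\ib=-s_i$.

\subsection{Coherent DBMs.}
A {\em Difference-Bound Matrix (DBM)} is an $n\times n$ matrix $\m$ over
$\Q\cup\{+\infty\}$. A valuation {\em satisfies} it if $s_j-s_i\leq\m_{ij}$
for all $i,j$. All our DBMs are {\em coherent}: $\m_{ij}=\m_{\jb\ib}$. We
write $\trianglelefteq$ for the entrywise order and $\vee$ for the entrywise
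maximum.

\subsection{Closure.}
View $\m$ as a weighted directed graph. If it has no negative cycle, its
{\em closure} is the matrix of shortest-path weights. The closure is
coherent and is satisfied by the same valuations as $\m$. It is
{\em closed}: it has a zero diagonal and obeys the triangle inequality. We
need one known fact about integer octagons, from \cite{lm} and
\cite[Theorems 2 and 3]{bhz}.

\begin{theorem}\label{known}
A closed coherent DBM $\m$ over $\Z\cup\{+\infty\}$ is satisfied by an
integer valuation if and only if
$\fl{\m_{i\ib}/2}+\fl{\m_{\ib i}/2}\geq0$ for all $i$.
\end{theorem}

We write $\fl{x}_d=d\fl{x/d}$, with $\fl{+\infty}_d=+\infty$. If $d$ divides
$d'$, then $\fl{\fl{x}_d}_{d'}=\fl{x}_{d'}$.

\section{Typing Difference-Bound Matrices}

\subsection{Typings and Resolution.}
\begin{definition}
A {\em typing} $\tau$ gives each variable a range. The range of a
{\em continuous} variable is $\R$ or $\Q$. That of a {\em discrete} variable
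is $r+d\Z$, for a rational {\em offset} $r$ and a rational {\em stride}
$d>0$. The typing is {\em harmonic} if, of any two strides, one is an integer
multiple of the other. The {\em domain} $\Dom(\m)$ is the set of valuations
that respect the ranges and satisfy $\m$. When it is not empty, we put
$$\m^\bullet_{ij}=\sup\{\,s_j-s_i\mid s\in\Dom(\m)\,\}.$$
\end{definition}

From now on, $\tau$ is harmonic. The finite entries of $\m$, the offsets and
the strides are given as integer multiples of a rational {\em unit}
$\eta>0$, and these integers have at most $B$ bits. The {\em resolution}
$\Delta$ is the largest stride divided by $\eta$, or $1$ if no variable is
discrete.

We work on a word RAM with words of logarithmic size. The notation $\Oh$
hides factors $N^{o(1)}B^{\Ord(1)}$, and
$$\gamma=1/136,\qquad\mbox{so that }3-\gamma<2.993 .$$

\subsection{Removing Continuous Variables.}
Translate each discrete variable by its offset, and measure everything in
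units of $\eta/2$. Both changes are easily undone on $\m^\bullet$. All
offsets are now zero, and all strides and finite entries are even integers.
The next lemma is a form of the classical half-integrality of two-variable
systems \cite{hmnt,cdew}.

\begin{lemma}\label{discrete}
In this situation, shrinking the range of every continuous variable to $\Z$
changes neither the emptiness of $\Dom(\m)$ nor $\m^\bullet$.
\end{lemma}
\begin{pf}
For $0\leq\theta<2$, let
$\rho_\theta(t)=\fl{(t+\theta)/2}+\ce{(t-\theta)/2}$. This function is odd,
nondecreasing and integer-valued, and
$\rho_\theta(t+2)=\rho_\theta(t)+2$. So it fixes the even integers and
preserves every inequality $s_j\leq s_i+c$ with $c$ even. Applied to each
coordinate of $s\in\Dom(\m)$, it gives an integer point of $\Dom(\m)$. The
mean of $\rho_\theta(t)$ over $\theta$ is $t$. Hence, for any $i,j$, some
$\theta$ has $\rho_\theta(s_j)-\rho_\theta(s_i)\geq s_j-s_i$.
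\end{pf}

In Section V we can therefore assume that every range has the form $d\Z$,
with $d$ a positive integer. Let $d_1\mid d_2\mid\cdots\mid d_L$ be the
distinct strides. Then $d_L\leq2\Delta$ and $L=\Ord(B)$.

\section{Emptiness Test and Normal Form}

\subsection{Emptiness Test.}
We eliminate variables from the finest stride to the coarsest, as is done for
difference constraints in \cite{sdbm}. Let $\V_\ell$ be the set of indices of
the variables with stride at least $d_\ell$, and let $\V_{L+1}=\emptyset$.
Put $\m^0=\m$. For $\ell=1,\ldots,L$, let $\m^\ell$ be the closure of
$$\big(\fl{\m^{\ell-1}_{ab}}_{d_\ell}\big)_{a,b\in\V_\ell}.$$
Level $\ell$ is {\em consistent} if this closure exists and is satisfied by a
valuation with values in $d_\ell\Z$, the coarser strides being ignored.
Theorem~\ref{known}, applied to $\m^\ell/d_\ell$, tests this.

Let $\Sol_\ell$ be the set of valuations on $\V_\ell$ that respect all ranges
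and satisfy $\m^\ell$. The set $\Sol_{L+1}$ consists of the empty valuation.
Differences of coordinates in $\V_\ell$ are multiples of $d_\ell$, so the
rounding loses no solution. Thus $\Sol_1=\Dom(\m)$, and every point of
$\Dom(\m)$ restricts to a point of $\Sol_\ell$. In particular, $\Dom(\m)$ is
empty if some level is inconsistent. {\em Until Theorem~\ref{main}, we assume
that all levels are consistent.}

Call a vector $g:\V_\ell\to d_\ell\Z\cup\{+\infty\}$ {\em admissible} if, for
all $a,b\in\V_\ell$,
$$g_b\leq g_a+\m^\ell_{ab}\qquad\mbox{and}\qquad g_a+g_{\bar a}\geq0 .$$
The following proof uses the standard fact that constraints like ours are
preserved by the median (see \cite{jcc}).

\begin{lemma}\label{extend}
Let $g$ be admissible at level $\ell$. Every $s'\in\Sol_{\ell+1}$ with
$s'\leq g$ on $\V_{\ell+1}$ extends to some $s\in\Sol_\ell$ with $s\leq g$.
\end{lemma}
\begin{pf}
For $b\in\V_\ell$, put
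$$h_b=\min\Big(g_b,\ \min_{c\in\V_{\ell+1}}(s'_c+\m^\ell_{cb})\Big).$$
Then $h$ has values in $d_\ell\Z\cup\{+\infty\}$, and
$h_b\leq h_a+\m^\ell_{ab}$ because $\m^\ell$ is closed. On $\V_{\ell+1}$ we
have $h=s'$, because $s'\leq g$ and
$\m^{\ell+1}\trianglelefteq\m^\ell$ there.

We claim that $h_a+h_{\bar a}\geq0$. This is given if $h$ agrees with $g$ at
$a$ and $\bar a$. Otherwise, by symmetry,
$h_{\bar a}=s'_c+\m^\ell_{c\bar a}$ for some $c\in\V_{\ell+1}$, and coherence
yields
$$h_a+h_{\bar a}=s'_c+h_a+\m^\ell_{a\bar c}\geq s'_c+h_{\bar c}=0 .$$

Let $t$ be a valuation with values in $d_\ell\Z$ that satisfies $\m^\ell$.
Define
$$s_a=\mathrm{median}(-h_{\bar a},\,t_a,\,h_a).$$
As $-h_{\bar a}\leq h_a$, this is the point between $-h_{\bar a}$ and $h_a$
nearest to $t_a$. So $s_a\in d_\ell\Z$, $s\leq h\leq g$, and $s=s'$ on
$\V_{\ell+1}$. Clearly $s_{\bar a}=-s_a$. Each of the three vectors
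$(-h_{\bar a})_a$, $t$ and $h$ obeys $x_b\leq x_a+\m^\ell_{ab}$ whenever
$\m^\ell_{ab}$ is finite, the first one by coherence. The median is monotone
and commutes with adding a constant, so $s$ obeys these inequalities too.
\end{pf}

Taking $g=+\infty$ at every level gives the emptiness test.

\begin{corollary}\label{project}
If all levels are consistent, then $\Dom(\m)$ is not empty, and $\Sol_\ell$
is its projection on $\V_\ell$.
\end{corollary}

\subsection{Compatible Bounds.}
Let $\alpha^0_{pb}$ be $0$ if $p=b$ and $+\infty$ otherwise. For any index
$p$ and any $b\in\V_\ell$, put
$$\alpha^\ell_{pb}=\min_{a\in\V_\ell}
\big(\alpha^{\ell-1}_{pa}+\m^\ell_{ab}\big).$$
A {\em bound} $(p,u)$, with $u\in\Z$, is the constraint $s_p\leq u$. Two
bounds $(p,u)$ and $(q,u')$ are {\em compatible} if
\begin{equation}\label{compat}
\fl{u+\alpha^\ell_{pa}}_{d_\ell}+\fl{u'+\alpha^\ell_{q\bar a}}_{d_\ell}\geq0
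\end{equation}
for all $1\leq\ell\leq L$ and $a\in\V_\ell$. This relation is symmetric.

\begin{theorem}\label{bounds}
A finite set of bounds is satisfied by some point of $\Dom(\m)$ if and only
if any two of them, distinct or not, are compatible.
\end{theorem}
\begin{pf}
Put $d_0=1$, and let $g^\ell_b$ be the minimum of
$\fl{u+\alpha^\ell_{pb}}_{d_\ell}$ over the given bounds $(p,u)$. The bounds
say that $s\leq g^0$. They are pairwise compatible exactly when
$g^\ell_a+g^\ell_{\bar a}\geq0$ for all $\ell\geq1$ and $a\in\V_\ell$. Since
$d_{\ell-1}$ divides $d_\ell$, which divides the finite entries of $\m^\ell$,
\begin{equation}\label{rec}
g^\ell_b=\min_{a\in\V_\ell}\big(\fl{g^{\ell-1}_a}_{d_\ell}+\m^\ell_{ab}\big).
\end{equation}

If $s\in\Dom(\m)$ and $s\leq g^0$, then (\ref{rec}) gives $s\leq g^\ell$ on
$\V_\ell$ by induction. Hence
$g^\ell_a+g^\ell_{\bar a}\geq s_a+s_{\bar a}=0$.

Conversely, let the bounds be compatible. By (\ref{rec}) and closedness, each
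$g^\ell$ with $\ell\geq1$ is admissible, and $g^\ell\leq g^{\ell-1}$ on
$\V_\ell$. Lemma~\ref{extend}, applied for $\ell=L,\ldots,1$, builds
$s\in\Sol_1$ with $s\leq g^1\leq g^0$.
\end{pf}

\subsection{Normal Form.}
Let $\lo_p$ and $\sigma_{pq}$ be the infima of $s_p$ and of $s_p+s_q$ over
$\Dom(\m)$. Then $\m^\bullet_{ij}=-\sigma_{i\jb}$. We write $[y,y']$ for the
set of {\em integers} from $y$ to $y'$, which is empty if $y>y'$. Put
$$X^\ell_{pa}=-1-\alpha^\ell_{pa},\qquad
Y^\ell_{qa}=d_\ell-1-\alpha^\ell_{q\bar a},$$
and define, for an integer $T$, the {\em forbidden set}
\begin{equation}\label{forbidden}
F^\ell_{pq}(T)=\bigcup_{a\in\V_\ell}[\,T-Y^\ell_{qa},\,X^\ell_{pa}\,]
+d_\ell\Z .
\end{equation}
Finally, let
$$T^0_{pq}=\max\Big(\lo_p+\lo_q,\
\max_{\ell\geq1,\;a\in\V_\ell}
(-\alpha^\ell_{pa}-\alpha^\ell_{q\bar a})\Big).$$

\begin{lemma}\label{test}~
\begin{enumerate}
\item $\lo_p$ is the maximum of
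$$\min_{z\in d_\ell\Z}\ \max(z-\alpha^\ell_{pa},\,-z-\alpha^\ell_{p\bar a})$$
over the $\ell\geq1$ and $a\in\V_\ell$ for which both entries are finite, and
is $-\infty$ if there are none.
\item $\sigma_{pq}\leq T$ if and only if some $u\in[\lo_p,T-\lo_q]$ lies in
none of $F^1_{pq}(T),\ldots,F^L_{pq}(T)$.
\item $T^0_{pq}\leq\sigma_{pq}\leq T^0_{pq}+d_L$.
\end{enumerate}
\end{lemma}
\begin{pf}
1) By Theorem~\ref{bounds}, $u\geq\lo_p$ if and only if $(p,u)$ is compatible
with itself. Moreover, $\fl{y}_d+\fl{y'}_d\geq0$ if and only if $y\geq z$ and
$y'\geq-z$ for some $z\in d\Z$.

2) We have $\sigma_{pq}\leq T$ if and only if, for some integer $u$, the
bounds $(p,u)$ and $(q,T-u)$ can be satisfied together. Each is compatible
with itself exactly when $u\in[\lo_p,T-\lo_q]$. For integers $y,y'$, we have
$\fl{y}_d+\fl{y'}_d<0$ if and only if
$$y\leq z-1\quad\mbox{and}\quad y'\leq d-1-z\quad\mbox{for some }z\in d\Z .$$
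Indeed, these inequalities bound the two terms by $z-d$ and $-z$, and
conversely one can take $z=\fl{y}_d+d$. For $y=u+\alpha^\ell_{pa}$ and
$y'=T-u+\alpha^\ell_{q\bar a}$, they read
$T-Y^\ell_{qa}\leq u-z\leq X^\ell_{pa}$. So the two bounds are incompatible
exactly when $u$ is in a forbidden set.

3) Dropping the roundings from (\ref{compat}) shows that
$\sigma_{pq}\leq T$ implies $T\geq T^0_{pq}$. Conversely, let
$T\geq T^0_{pq}+d_L$, choose any $u\in[\lo_p,T-\lo_q]$, and put $u'=T-u$. The
left side of (\ref{compat}), if finite, is a multiple of $d_\ell$ greater than
$d_L-2d_\ell\geq-d_\ell$. It is therefore nonnegative, and
$\sigma_{pq}\leq T$.
\end{pf}

The minimum in item 1 is attained at a multiple of $d_\ell$ nearest to
$(\alpha^\ell_{pa}-\alpha^\ell_{p\bar a})/2$. The lemma leads to the
algorithm of Figure~\ref{algo} and to our main theorem.

\begin{figure}
\begin{center}
\fbox{\begin{minipage}{0.92\columnwidth}
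\begin{enumerate}
\item Make all variables discrete (Lemma~\ref{discrete}).
\item Compute $\m^1,\ldots,\m^L$. If a level is inconsistent, report that
the domain is empty.
\item Compute $\alpha^1,\ldots,\alpha^L$, then $\lo$ and $T^0$.
\item Find all $\sigma_{pq}$ by simultaneous binary searches. In each round,
compute the forbidden sets of all pairs, one level at a time, and apply
Lemma~\ref{test}.2.
\item Return $(-\sigma_{i\jb})_{ij}$ in the original coordinates.
\end{enumerate}
\end{minipage}}
\end{center}
\caption{Normal form algorithm for a harmonic typing.}
\label{algo}
\end{figure}

\begin{theorem}\label{main}
Let $\m$ be a coherent DBM on $N$ variables with a harmonic typing $\tau$,
$B$-bit data and resolution $\Delta$. Emptiness of $\Dom(\m)$ can be decided
deterministically in time $\Oh(N^{3-\gamma})$. If $\Dom(\m)$ is not empty,
then:
\begin{enumerate}
\item Each finite $\m^\bullet_{ij}$ equals $s_j-s_i$ for some
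$s\in\Dom(\m)$ {\it (Saturation)}.
\item $\m^\bullet$ is the $\trianglelefteq$-least DBM with domain $\Dom(\m)$
{\it (Normal Form)}.
\item $\m^\bullet$ can be computed deterministically in time
$$\Oh\big(N^{3-\gamma}+N^2\min(\Delta,N)\big),$$
and its entries $\m^\bullet_{i\ib}$ in time $\Oh(N^{3-\gamma})$ {\it (Cost)}.
\end{enumerate}
\end{theorem}
\begin{pf}
By Lemma~\ref{discrete}, each supremum can be taken over a subset of
$\Dom(\m)$ on which, after rescaling, all coordinates are integers. This
gives item 1. Every point of $\Dom(\m)$ satisfies $\m^\bullet$, and
$\m^\bullet\trianglelefteq\m'$ for every DBM $\m'$ that all these points
satisfy, including $\m$. This gives item 2.

The costs rely on Corollary~\ref{minplus} and Theorem~\ref{arcs}, which are
proved independently in Section VI. To close a matrix, we replace each
diagonal entry by its minimum with $0$ and square $\ce{\log_2n}$ times in the
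$(\min,+)$ semiring. A negative cycle shows as a negative diagonal entry. Two
more products per level give $\alpha^\ell$ and the contribution of that level
to $T^0$. Each level lengthens the numbers by $\Ord(\log n)$ bits, so all
numbers have $\Oh(1)$ bits. By Corollary~\ref{minplus}, steps 1--3 take time
$\Oh(n^{3-\gamma})$. They decide emptiness, by Corollary~\ref{project}, and
give $\m^\bullet_{i\ib}=-2\,\lo_i$.

If $T^0_{pq}=-\infty$, then $\sigma_{pq}=-\infty$, and we give this pair the
dummy threshold $0$. For the other pairs, Lemma~\ref{test}.3 shows that
$\Ord(B)$ rounds of binary search suffice. A round has thresholds
$T_{pq}\geq T^0_{pq}$, so that
$X^\ell_{pa}+Y^\ell_{qa}-T_{pq}<d_\ell$ for all $\ell,p,q,a$. We pad $X^\ell$
and $Y^\ell$ with columns of $-\infty$ and apply Theorem~\ref{arcs} to each
level. Within the stated time, it describes every $F^\ell_{pq}(T_{pq})$ by at
most $\min(n,d_\ell)$ arcs modulo $d_\ell$.

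It remains to combine the levels for one pair $(p,q)$. We project from coarse
to fine, as Deppert, Jansen, and Klein do for harmonic congruences
\cite{djk}. Let $G_\ell$ be the set of residues modulo $d_\ell$ of those
$u\in[\lo_p,T_{pq}-\lo_q]$ that avoid the forbidden sets of levels
$\ell,\ldots,L$. Then $G_L$ is one arc minus $F^L_{pq}(T_{pq})$, and $G_\ell$
is the reduction of $G_{\ell+1}$ modulo $d_\ell$ minus
$F^\ell_{pq}(T_{pq})$. Reduction maps an arc to an arc, and removing an arc
adds at most one component. So each $G_\ell$ has at most $1+L\min(n,d_L)$
components, and is found by sorting in time $\Oh(\min(N,\Delta))$. By
Lemma~\ref{test}.2, $\sigma_{pq}\leq T_{pq}$ if and only if
$G_1\neq\emptyset$.
\end{pf}

\begin{remark}\label{naive}
Condition (\ref{compat}) holds for all $a\in\V_\ell$ if and only if
$u'+\min_a(\fl{u+\alpha^\ell_{pa}}_{d_\ell}+\alpha^\ell_{q\bar a})\geq0$. So
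the forbidden sets can also be obtained from one $(\min,+)$ product per
residue of $u$. For bounded $\Delta$, the normal form thus reduces to a
constant number of closures and $(\min,+)$ products, and benefits from any
faster algorithm for them.
\end{remark}

\section{Unions of Arcs}

In this section, matrices are $n\times n$ and their finite entries are
integers of $\Oh(1)$ bits, as is $d$. An {\em arc} modulo $d$ is the image in
$\Z/d\Z$ of an interval of integers.

\begin{theorem}\label{arcs}
Let $d\geq1$. Let $X,Y$ be matrices over $\Z\cup\{-\infty\}$ and $T$ a matrix
over $\Z$, with $X_{ik}+Y_{jk}-T_{ij}<d$ for all $i,j,k$. Put
$$I_{ijk}=[\,T_{ij}-Y_{jk},\,X_{ik}\,],\qquad
F_{ij}=\bigcup_kI_{ijk}+d\Z .$$
All the sets $F_{ij}$ can be computed deterministically, each as a union of
at most $\min(n,d)$ arcs, in time
$$\Oh\big(n^{3-\gamma}+n^2\min(n,d)\big).$$
\end{theorem}

We will sort the intervals by the order of magnitude of their length. Within
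one class, either the intervals are few enough to be listed, or many pairs
$(i,j)$ share an index $k$ that serves as an origin on their circles.
Measured from this origin, most intervals lie near one of a few positions
that do not depend on $i$ and $j$. Intervals with nearby positions can then
be processed together, for all pairs at once.

\subsection{Tools.}
Besides Strassen's $\Ord(n^{2.81})$ matrix product \cite{strassen}, we use
three deterministic algorithms, only on inputs with entries $0$ and $1$.

\begin{theorem}\label{tools}~
\begin{enumerate}
\item For $m\leq n^{1/6}$, an $n\times m$ matrix and an $m\times n$ matrix
can be multiplied in time $n^{2+o(1)}$ (Coppersmith \cite{copper}).
\item The $t$ triangles of a graph on $n$ vertices can be listed in time
$\Ord(n^{2.935}+t^{1+o(1)})$ \cite[Theorem 1.3]{bg}.
\item Let $i,j,g$ each take at most $n$ values and let $f$ take at most
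$n^{1/15}$ values. Given arrays $U,V,W$, the {\em 3-wise product}
$$\textstyle\sum_fU[i,j,f]\,V[i,g,f]\,W[j,g,f]$$
can be computed for all $(i,j,g)$ in time $n^{3+o(1)}$
\cite[Theorem 1.1]{bg}.
\end{enumerate}
\end{theorem}

\subsection{Anchors.}
Given matrices $P,Q,R$, a triple $(i,j,k)$ is {\em exact} if $P_{ik}$,
$Q_{jk}$ and $R_{ij}$ are finite and $P_{ik}+Q_{jk}=R_{ij}$. The anchors
below, and the frequent differences of Section VI-C, follow the triangle
decomposition in Chan, Vassilevska Williams, and Xu's STOC'23 article
\cite{cvx}, which builds on Fredman's trick \cite{fredman}. Hashing exact
triples to triangles comes from \cite{vx}, and choosing the prime by matrix
multiplication comes from \cite{avw}.

\begin{lemma}\label{anchors}
Let $w$ be an integer with $1\leq w\leq n^\gamma$. In time $\Oh(n^3/w)$, one
can compute:
\begin{itemize}
\item a set $A$ of at most $w$ indices;
\item for some of the pairs $(i,j)$, an {\em anchor} $\kappa(i,j)\in A$ such
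that $(i,j,\kappa(i,j))$ is exact;
\item the list of all exact $(i,j,k)$ such that $(i,j)$ has no anchor.
\end{itemize}
\end{lemma}
\begin{pf}
A pair is {\em free} as long as it has no anchor. Let $\nu(k)$ count the exact
triples $(i,j,k)$ with $(i,j)$ free. For each of the first $w$ primes $\pi$,
all of size $\Oh(w)$, define $\nu_\pi(k)$ in the same way, but with the
equation taken modulo $\pi$. A nonzero value of $P_{ik}+Q_{jk}-R_{ij}$ has
$\Oh(1)$ prime divisors. Averaging over $\pi$ gives
\begin{align}
\nu(k)\leq\min_\pi\nu_\pi(k)&\leq\nu(k)+\Oh(n^2/w),\label{avg1}\\
\min_\pi\textstyle\sum_k\nu_\pi(k)&\leq
\textstyle\sum_k\nu(k)+\Oh(n^3/w).\label{avg2}
\end{align}

For residues $x,y$ modulo $\pi$, form a tripartite graph. It has an edge $ik$
if $P_{ik}\equiv x$, an edge $jk$ if $Q_{jk}\equiv y$, and an edge $ij$ if
$(i,j)$ is free and $R_{ij}\equiv x+y$. The triples counted by $\nu_\pi$ are
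the triangles of these $\pi^2$ graphs, each occurring once. One matrix
product per graph counts the triangles through every $k$. So all the
$\nu_\pi(k)$ are found in time $\Oh(w^3n^{2.81})$.

We proceed in rounds. Choose $k$ maximizing $\min_\pi\nu_\pi(k)$ and compute
$\nu(k)$ directly. If $\nu(k)\geq n^2/w$, add $k$ to $A$, make it the anchor
of the pairs just counted, and start a new round. Otherwise stop. At most $w$
indices are added, so the rounds cost $\Oh(w^4n^{2.81})$.

When we stop, (\ref{avg1}) and the choice of $k$ give $\nu(k')=\Oh(n^2/w)$ for
every $k'$. By (\ref{avg2}), the graphs of the best prime have $\Oh(n^3/w)$
triangles in all. We list them by Theorem~\ref{tools}.2, in time
$\Oh(w^2n^{2.935}+n^3/w)$, and keep the exact ones. As $5\gamma<0.19$ and
$3\gamma<0.065$, the total is $\Oh(n^3/w)$.
\end{pf}

The scaling argument of Vassilevska Williams and Williams \cite{vw} turns
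this into the $(\min,+)$ product needed in Section V. Subcubic algorithms for
this product are known \cite{avw}; we include the derivation only to have a
single exponent throughout.

\begin{corollary}\label{minplus}
A $(\min,+)$ product can be computed in time $\Oh(n^{3-\gamma})$.
\end{corollary}
\begin{pf}
With $w=\fl{n^\gamma}$, Lemma~\ref{anchors} tells which pairs lie in an exact
triple. Shift the two factors $P,Q$ so that their entries are nonnegative. For
a power of two $\lambda$, put
$C^\lambda_{ij}=\min_k(\fl{P_{ik}/\lambda}+\fl{Q_{jk}/\lambda})$. If $\lambda$
exceeds all finite entries, then $C^\lambda_{ij}$ is $0$ or $+\infty$, and one
call to the lemma decides which. A finite $C^\lambda_{ij}$ lies in
$2C^{2\lambda}_{ij}+\{0,1,2\}$, so three calls give $C^\lambda$ from
$C^{2\lambda}$. We reach $C^1$ after $\Oh(1)$ calls.
\end{pf}

\subsection{Scales and Items.}
We now prove Theorem~\ref{arcs}. If $d>n$, we just write down the intervals.
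Let $d\leq n$ and
$$w=\fl{\min(n^\gamma,\,n/d)} .$$
Then $d\leq n/w$, and it suffices to achieve time $\Oh(n^3/w)$.

Each pair $(i,j)$ gets an array of length $d$, in which we {\em mark} an arc
in time $\Oh(1)$ by recording where it starts and stops. A final pass of
prefix sums gives the union of the marked arcs. These passes cost
$\Oh(n^2d)$ in all. We will mark only subsets of $F_{ij}$, and we must cover
every nonempty $I_{ijk}$.

For such an interval and a power of two $\lambda$, let
$$c_\lambda=\fl{X_{ik}/\lambda}+\fl{Y_{jk}/\lambda}-\ce{T_{ij}/\lambda}.$$
We have $c_1\geq0$, $\lambda c_\lambda\leq c_1<d$ and
$2c_{2\lambda}\geq c_\lambda-3$. Take the first $\lambda$ with
$c_\lambda\leq4$. If $\lambda>1$, then $c_{\lambda/2}\geq5$, so
$c_\lambda\geq1$ and $\lambda<d$. Hence $(i,j,k)$ is exact for
$$P=\fl{X/\lambda},\quad Q=\fl{Y/\lambda},\quad R=\ce{T/\lambda}+c,$$
where $\lambda\leq d$, $0\leq c\leq4$, and $c\geq1$ unless $\lambda=1$. There
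are $\Ord(\log n)$ such choices of $(\lambda,c)$. We fix one and cover the
intervals of all its exact triples.

Apply Lemma~\ref{anchors} and mark the intervals of the listed triples. If
$(i,j)$ has anchor $\kappa$, then $(i,j,k)$ is exact if and only if
\begin{equation}\label{fredman}
P_{ik}-P_{i\kappa}=Q_{j\kappa}-Q_{jk}.
\end{equation}
Here and below, an equation includes the requirement that its terms be
finite. An {\em item} is a triple $e=(\kappa,k,\delta)$, with $\kappa\in A$,
such that $P_{ik}-P_{i\kappa}=\delta$ for at least $n/w^2$ indices $i$. Each
anchor has at most $nw^2$ items.

For each $\kappa\in A$ and each $k$, sort the indices $i$ by the left side of
(\ref{fredman}); this reveals the items. Then, for each $j$, let $\delta$ be
the right side. If $(\kappa,k,\delta)$ is not an item, fewer than $n/w^2$
indices $i$ satisfy (\ref{fredman}), and we mark $I_{ijk}$ for each of them.
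This costs $\Oh(w\cdot n^2\cdot n/w^2)=\Oh(n^3/w)$.

Only the triples that correspond to items remain. The {\em position} of
$e=(\kappa,k,\delta)$ is $t_e=\lambda\delta\bmod d$. Put
\begin{align*}
x_{ie}&=t_e+(X_{ik}\bmod\lambda)&&\mbox{if }P_{ik}-P_{i\kappa}=\delta,\\
y_{je}&=t_e-(Y_{jk}\bmod\lambda)&&\mbox{if }Q_{j\kappa}-Q_{jk}=\delta,
\end{align*}
and leave them undefined otherwise. The item is {\em active} for $(i,j)$ if
$\kappa=\kappa(i,j)$ and both $x_{ie}$ and $y_{je}$ are defined. For a pair
with anchor $\kappa$, put
$$a_{ij}=T_{ij}-\lambda Q_{j\kappa},\qquad b_{ij}=\lambda P_{i\kappa}.$$
Since $(i,j,\kappa)$ is exact,
\begin{equation}\label{core}
\lambda c\leq b_{ij}-a_{ij}<\lambda(c+1).
\end{equation}
If $e$ is active, then $I_{ijk}$ is the translate, by
$\lambda\delta-t_e\in d\Z$, of
$$J_{ije}=[\,a_{ij}+y_{je},\ b_{ij}+x_{ie}\,].$$
Our remaining task is to mark, for each anchored pair, the union of the
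$J_{ije}$ over its active items. The method depends on $\lambda$.

\subsection{Long Arcs.}
Suppose that $\lambda>w^5$, so that $c\geq1$. Group the items by their anchor
and by $g=\fl{t_e/\lambda}$. We have $y_{je}\leq t_e\leq x_{ie}$. So, by
(\ref{core}), an active $J_{ije}$ contains
$[a_{ij}+t_e,\,a_{ij}+t_e+\lambda]$, and hence the point
$a_{ij}+(g+1)\lambda$. As this point is common to the group, the union over
any nonempty set of active items of one group is the single interval
$$[\,a_{ij}+\min_ey_{je},\ b_{ij}+\max_ex_{ie}\,].$$

There are at most $w\ce{d/\lambda}\leq2wd/\lambda\leq2n/w^5$ groups and at most
$nw^3$ items. Cut the groups into blocks of at most $w^8$ items, which gives
at most $3n/w^5$ blocks.

In one block, we find the maxima by the bucketing method for bottleneck
products \cite{vwy}. For each $i$, sort the items with $x_{ie}$ defined by
decreasing $x_{ie}$, and cut this list into at most $w^4$ runs of at most
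$w^4$ items. For each $h\leq w^4$, one product of shape $n\times w^8\times n$
tells, for all $(i,j)$, whether the $h$-th run of $i$ contains an item with
$y_{je}$ defined. As $8\gamma<1/6$, this product costs $\Oh(n^2)$ by
Theorem~\ref{tools}.1. For each pair whose anchor is that of the block, we
scan the first such run, if any, and obtain $\max_ex_{ie}$ over the active
items. The minima are found symmetrically, and we mark the resulting
interval.

A block costs $\Oh(n^2w^4)$, so all blocks cost $\Oh(n^3/w)$.

\subsection{Short Arcs.}
Suppose that $\lambda\leq w^5$. For each anchored pair and each integer $r$,
we will count the active items with $x_{ie}=r$, and those with $y_{je}=r$.
These counts suffice. Every active $J_{ije}$ is nonempty, so the number of
them that contain a point $u$ is the number of left ends at most $u$ minus the
number of right ends less than $u$. By (\ref{core}) and $\lambda\leq d$, all
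ends of one pair lie in a window of length $\Ord(d)$. Prefix sums thus give
the union in time $\Oh(d)$ per pair, and we mark it.

We show how to count the values $x_{ie}$; the values $y_{je}$ are handled
symmetrically. For each anchor $\kappa$, form the couples $(e,r)$ where $e$ is
an item of $\kappa$ and $t_e\leq r<t_e+\lambda$. There are at most $nw^7$
couples and fewer than $2d$ values of $r$. Group the couples by $r$, and cut
the groups into blocks of at most $w^8$ couples. Each anchor then has at most
$n/w+2d\leq3n/w$ blocks, which we number by $g$.

The point is to treat all anchors in a single 3-wise product. Its inner index
is $f=(\kappa,h)$, with $\kappa\in A$ and $1\leq h\leq w^8$. If $(e,r)$ is the
$h$-th couple of the $g$-th block of $\kappa$, set
\begin{align*}
V[i,g,f]&=1\quad\mbox{if }x_{ie}=r,\\
W[j,g,f]&=1\quad\mbox{if }y_{je}\mbox{ is defined}.
\end{align*}
Set $U[i,j,f]=1$ if $\kappa(i,j)=\kappa$. All other entries are $0$. Entry
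$(i,j,g)$ of the product counts the couples $(e,r)$ in the $g$-th block of
$\kappa(i,j)$ such that $e$ is active and $x_{ie}=r$. Adding these entries
over the blocks with the same $r$ gives the counts we need.

Cut the range of $(i,j,g)$ into $\Ord(w^2)$ cubes of side $n'=\ce{n/w}$. The
index $f$ takes at most $w^9$ values. From $w^{136}\leq n$ we get
$w^9\leq(n')^{1/15}$, so Theorem~\ref{tools}.3 applies to each cube. The cost,
including the construction of the arrays, is $\Oh(w^2(n')^3)=\Oh(n^3/w)$.
This completes the proof of Theorem~\ref{arcs}.\hfill$\Box$

\begin{remark}
The constants $2.935$ and $1/15$ in Theorem~\ref{tools} depend on very recent
bounds for matrix multiplication. The same theorems of \cite{bg} give $2.9994$
and $1/1536$ from Coppersmith's bound alone. With these values, our proofs
hold for $\gamma=1/13825$.
\end{remark}

\section{Operators}

The uses of the strong closure in \cite{mine} carry over to typed octagons,
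at the cost given in Theorem~\ref{main}.

\begin{theorem}
Let $\m$ and $\m'$ have nonempty domains for the same harmonic typing $\tau$.
\begin{enumerate}
\item $\Dom(\m)\subseteq\Dom(\m')$ if and only if
$\m^\bullet\trianglelefteq\m'$ {\it (Inclusion)}.
\item $\Dom(\m)=\Dom(\m')$ if and only if $\m^\bullet=(\m')^\bullet$
{\it (Equality)}.
\item The infimum and supremum of $v_k$ on $\Dom(\m)$ are
$-\m^\bullet_{2k,2k+1}/2$ and $\m^\bullet_{2k+1,2k}/2$, and they are attained
when finite {\it (Range)}.
\item $\m^\bullet\vee(\m')^\bullet$ is the least DBM whose domain contains
$\Dom(\m)\cup\Dom(\m')$ {\it (Union)}.
\end{enumerate}
\end{theorem}
\begin{pf}
Item 1 restates the definition of $\m^\bullet$, and item 4 follows by applying
it to both domains. Items 2 and 3 follow from the normal form and saturation
properties of Theorem~\ref{main}.
\end{pf}

\section{Precision and Cost}

\subsection{Approximating the Normal Form.}
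Real constants may have a large common denominator. Emptiness and variable
ranges then keep their cost $\Oh(N^{3-\gamma})$. For the other entries, one
can pay for a chosen precision instead of paying for $\Delta$.

\begin{theorem}\label{approx}
Let every range be $\R$, $\Q$ or $\Z$, let $\Dom(\m)$ be nonempty, and let
$1\leq K\leq N$ be an integer. In time $\Oh(N^{3-\gamma}+N^2K)$, one can
compute a DBM $\m'$ with
$\m^\bullet_{ij}\leq\m'_{ij}\leq\m^\bullet_{ij}+2/K$ for all $i,j$.
\end{theorem}
\begin{pf}
For each index $p$, add a variable $z_p$ with range $\frac1K\Z$ and the
constraint $s_p\leq z_p$. The typing stays harmonic. Let $\sigma'_{pq}$ be the
infimum of $z_p+z_q$. Rounding $s_p$ and $s_q$ up shows that
$\sigma_{pq}\leq\sigma'_{pq}\leq\sigma_{pq}+2/K$.

Run steps 1 and 2 of Figure~\ref{algo} on the enlarged system, and take the
level $\ell$ of the new variables. In the original scale, the entries of
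$\m^\ell$ are multiples of $1/K$ and its strides are $1/K$ or $1$. It is thus
an instance of resolution at most $K$. By Lemma~\ref{discrete} and
Corollary~\ref{project}, it has the same values $\sigma'_{pq}$. We compute
them by Theorem~\ref{main} and return $\m'_{ij}=2/K-\sigma'_{i\jb}$.
\end{pf}

\subsection{A Matching Lower Bound.}
In the {\em Orthogonal Vectors} problem, we are given two lists of $M$ vectors
in $\{0,1\}^h$. We must decide whether a vector of the first list is
orthogonal to one of the second. The {\em moderate-dimension Orthogonal
Vectors conjecture} \cite{gikw} states that, for every $\varepsilon>0$, this
cannot be done in time $M^{2-\varepsilon}h^{\Ord(1)}$. The Strong Exponential
Time Hypothesis, which implies the conjecture, has recently been reported
false (see \cite[\S1.3]{bg}). We know of no refutation of the conjecture
itself. The next theorem is a reduction, and holds in either case.

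\begin{theorem}\label{lower}
Fix rationals $0<\varepsilon<\beta\leq1$. Consider satisfiable systems of
constraints $(x-y\leq c)$ on $N$ real and integer variables, where $|c|\leq1$
and the constants have a common denominator $\Delta\leq N^\beta$. Suppose that
one of the following can be done in time $\Ord(N^{2+\beta-\varepsilon})$:
\begin{enumerate}
\item computing $\m^\bullet$, or even upper bounds on its entries with errors
less than $1/\Delta$;
\item deciding whether two such systems have the same domain.
\end{enumerate}
Then Orthogonal Vectors can be solved in time
$\Ord(M^{2-2\varepsilon/3}h^3)$.
\end{theorem}
\begin{pf}
Put $g=\ce{M^{\beta/(2+\beta)}}$ and $\Delta=g^2$. Cut each list into
$\ce{M/g}$ groups of $g$ vectors, repeating vectors if necessary. Write each
$r\in\{0,\ldots,\Delta-1\}$ as $r_1g+r_2$, with $0\leq r_1,r_2<g$. Let
$a^{I,r}$ be vector $r_1$ of group $I$ in the first list, and let $b^{J,r}$ be
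vector $r_2$ of group $J$ in the second. Every pair of vectors occurs as some
$(a^{I,r},b^{J,r})$.

Take real variables $y_I$ and $x_J$ for the groups, and an integer variable
$z_{r,k}$ for each $r$ and each coordinate $k$. The constraints are
\begin{align*}
z_{r,k}-y_I&\leq(\Delta-1-r)/\Delta&&\mbox{if }a^{I,r}_k=1,\\
x_J-z_{r,k}&\leq(r-1)/\Delta&&\mbox{if }b^{J,r}_k=1 .
\end{align*}
They hold when every $y$ is $1$, every $x$ is $-1$ and every $z$ is $0$ or
$1$. Fix $I$ and $J$.

Suppose that $a^{I,r}$ and $b^{J,r}$ are orthogonal for no $r$. In any
solution, write $y_I=f+(r+\varphi)/\Delta$, with $f$ and $r$ integers,
$0\leq r<\Delta$ and $0\leq\varphi<1$. Choose $k$ with
$a^{I,r}_k=b^{J,r}_k=1$. The first constraint gives $z_{r,k}<f+1$, hence
$z_{r,k}\leq f$. The second then gives $x_J-y_I\leq-1/\Delta$.

Suppose instead that they are orthogonal for some $r$. Put
$x_J=y_I=r/\Delta$, set the other $y$ to $1$ and the other $x$ to $-1$, and put
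$$z_{r',k}=\left\{\begin{array}{ll}
1&\mbox{if }r'<r,\\
b^{J,r}_k&\mbox{if }r'=r,\\
0&\mbox{if }r'>r.
\end{array}\right.$$
A constraint between $y_I$ and $z_{r',k}$ holds if $z_{r',k}=0$ or $r'<r$. A
constraint between $x_J$ and $z_{r',k}$ holds if $z_{r',k}=1$ or $r'>r$. By
orthogonality, every constraint that is present falls under these cases. We
have a solution with $x_J-y_I=0$.

So the lists contain an orthogonal pair if and only if some $x_J-y_I$ has
supremum at least $0$; otherwise all these suprema are at most $-1/\Delta$.
Task 1 distinguishes the two cases. So does task 2, if we compare the system
with the one obtained by adding all the constraints $x_J-y_I\leq-1/\Delta$,
which is still satisfiable.

Add unconstrained variables until $\Delta\leq N^\beta$. As $\beta\leq1$, we
have $N=\Ord(M^{2/(2+\beta)}h)$. The DBMs are written in time $\Ord(N^2)$, and
$N^{2+\beta-\varepsilon}=\Ord(M^{2-2\varepsilon/3}h^3)$.
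\end{pf}

These instances have $B=\Ord(\log N)$. Under the conjecture, the exponent of
the normal form problem with resolution at most $N^\beta$ and $B=N^{o(1)}$ is
therefore exactly $2+\beta$, for every $\beta$ between $1-\gamma$ and $1$.
Because of task 2, no other canonical representation of mixed octagons can be
computed with a smaller exponent.

\section{Conclusion}

We extended the saturation and normal form theorem for octagons to all
harmonic typings, with a cost of $\Oh(N^{3-\gamma}+N^2\min(\Delta,N))$. For
data of $N^{o(1)}$ bits, this is truly subcubic at resolution $N^\beta$ for
every $\beta<1$. Under the moderate-dimension Orthogonal Vectors conjecture,
the case $\beta=1$ requires essentially cubic time.

The gain is asymptotic. The algorithm relies on fast matrix multiplication,
uses more than quadratic working memory, and performs a number of arithmetic
operations that depends on $B$, so we do not expect it to compete with cubic
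closures in current analyzers. We did not optimize $\gamma$. It remains open
whether the first term can be replaced by the cost of APSP while keeping the
second.

\end{document}
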